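# From a Known Factor Matrix to Overall CPD Uniqueness at the Cost of $O(r_{\mathbf C}+\sqrt R)$ Generic Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a complex matrix $\mathbf C$ with $R$ columns and rank $r_{\mathbf C}$, and consider third-order tensors with factor matrices $\mathbf A,\mathbf B,\mathbf C$, where $\mathbf A$ and $\mathbf B$ are generic. Suppose that $\mathbf A$ and $\mathbf B$ are locally unique, up to scaling, when $\mathbf C$ is known. We prove that, once $\mathbf A$ and $\mathbf B$ have $\lceil 1000(r_{\mathbf C}+\sqrt R)\rceil$ more rows each, the tensor has rank $R$ and its canonical polyadic decomposition (CPD) is unique, with no factor known or constrained. This holds for every $\mathbf C$. The hypothesis is a single rank condition, and the term $\sqrt R$ cannot be removed. As a consequence, if $\mathbf C$ has k-rank at least $k\ge2$ and $\mathbf A,\mathbf B$ are generic with $n$ rows, then the CPD is unique for $R\le(1-2000\sqrt{k/n})\lfloor k/2\rfloor n$. For a Vandermonde matrix $\mathbf C$ with $k$ rows, uniqueness fails when $R>\lfloor k/2\rfloor n$. We also treat partial Hermitian symmetry and a columnwise orthonormal factor matrix.

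**Key words.** tensor, canonical polyadic decomposition, uniqueness, known factor matrix, Hadamard product of subspaces

**AMS subject classifications.** 15A69, 15A23, 14N07

## 1. Introduction

Signal separation by the canonical polyadic decomposition (CPD) relies on the uniqueness of the rank-1 terms. Often two factor matrices can be modeled as generic while the third cannot. The third may be a designed code, a Vandermonde matrix, or a table of source autocorrelations. Results on generic tensors do not cover this situation. The deterministic conditions that do cover it are confined to ranks that are linear in the dimensions.

The usual route has two steps. One shows that a factor matrix $\mathbf C$ is unique, and then studies the polyadic decomposition (PD) with $\mathbf C$ known. Sørensen and De Lathauwer [17] relaxed the conditions for the second step. They also observed that, for generic factors, the first step prevents this gain from reaching the overall CPD. This raises the question of how much harder the overall problem really is.

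Our main result, Theorem 6.1, answers this question when the other two factors are generic: the first step can be replaced by $O(r_{\mathbf C}+\sqrt R)$ additional rows. In particular, if $r_{\mathbf C}=o(\sqrt R)$ and the two generic factors have equally many rows, then the two problems have asymptotically the same threshold, whatever the structure of $\mathbf C$. That threshold can be found by computing matrix ranks. We deduce a Kruskal-type condition that reaches ranks quadratic in the dimensions and is asymptotically sharp when the k-rank is small compared with the other dimensions. The constants are large and have not been optimized, so the results concern large tensors. We do not give an algorithm for computing the decomposition.

The proof runs as follows. A second decomposition would produce a subspace that grows very little under Hadamard multiplication. By linear versions of the inequalities of Kneser [12, 14] and Plünnecke–Petridis [11, 15], most columns of its third factor can then move only along a curve of low degree. This leaves about one parameter per column, and we show that $O(\sqrt R)$ rows remove that freedom. Curves of low degree also arise in the study of symmetric tensors with two decompositions [2].

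Sections 2 and 3 set up the CPD and the PD with a known factor matrix. Section 4 treats a factor matrix whose columns may each move in one direction. Section 5 concerns Hadamard products of subspaces. Section 6 contains the overall uniqueness results, section 7 examines their sharpness, and section 8 concludes.

### 1.1. Notation

The symbols $\circ,\otimes,\odot,*$ denote the outer, Kronecker, Khatri–Rao, and Hadamard products. The rank and k-rank of $\mathbf C$ are $r_{\mathbf C}$ and $k_{\mathbf C}$, and $\mathbf C^*$ is its conjugate. The $r$th entry of a vector $\mathbf w$ is $\mathbf w(r)$, and $[\mathbf z]$ is the projective point of $\mathbf z\ne\mathbf 0$.

For subspaces $U,V\subseteq\mathbb C^m$, the span of all products $\mathbf u*\mathbf v$ is $U*V$, and $V^j=V*\cdots*V$. Thus the row space of $\mathbf A\odot\mathbf C$ is the product of the row spaces of $\mathbf A$ and $\mathbf C$. The complement $V^\perp$ refers to the bilinear form $\mathbf x^T\mathbf y$.

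## 2. Canonical polyadic decomposition (CPD)

Consider the PD

$$\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r\in\mathbb C^{I\times J\times K}\tag{2.1}$$

with factor matrices $\mathbf A,\mathbf B,\mathbf C$. It is a CPD if $R$ is minimal. The CPD is unique if every CPD of $\mathcal X$ consists of the same rank-1 terms.

### 2.1. Existing uniqueness conditions

Kruskal's theorem [10] and its generalization by Lovitz and Petrov [12] require $2R+2\le I+J+r_{\mathbf C}$. The compound matrix conditions of [6, 17] require $R-r_{\mathbf C}+2\le\min(I,J)$, possibly after permuting the modes. These conditions, and those based on commuting extensions [8] or Koszul–Young flattenings [9], stay within the range $R\le I+J+r_{\mathbf C}$.

When all three factors are generic, uniqueness is known nearly up to the parameter count in many formats [3, 4, 5]. In that setting it can also be derived from local information [13]. These results allow an exceptional null set, which may contain all tensors with a specified $\mathbf C$. The test for specific tensors in [5] requires knowing that $\mathcal X$ is a smooth point of the secant variety. We need no such assumption.

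### 2.2. Generic points

Let $\mathbb F$ be a countable subfield of $\mathbb C$ that contains the entries of $\mathbf C$. A tuple is *generic over* $\mathbb F$ if its entries are algebraically independent over $\mathbb F$. Vectors are generic in a subspace defined over $\mathbb F$ if their coordinates in a basis over $\mathbb F$ are generic.

By Chevalley's theorem, the properties of $(\mathbf A,\mathbf B)$ studied here define constructible sets over $\mathbb F$. Such a property holds at one generic point if and only if it holds on a nonempty Zariski open set. It then holds for almost all complex pairs and almost all real pairs.

We count parameters by transcendence degree. For a projective point or a subspace, we use the entries of its reduced echelon basis. A point on a $\gamma$-dimensional component of an algebraic set defined over $\mathbb F$ has transcendence degree at most $\gamma$ over $\mathbb F$.

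## 3. PD with known factor matrix

Let $\mathbf A$ and $\mathbf B$ have no zero columns. The Jacobian of $(\mathbf A,\mathbf B)\mapsto\mathcal X$ is an $IJK\times R(I+J)$ matrix with range

$$W=\sum_{r=1}^R\left(\mathbb C^I\circ\mathbf b_r\circ\mathbf c_r+\mathbf a_r\circ\mathbb C^J\circ\mathbf c_r\right).$$

We say that $\mathbf C$ satisfies the *known-factor condition at* $(I,J)$ if

$$\dim W=R(I+J-1)\tag{3.1}$$

for some pair $(\mathbf A,\mathbf B)$. This is the largest possible value, so it is then attained generically. The condition expresses generic local uniqueness, up to scaling, of the PD with $\mathbf C$ known.

**Proposition 3.1.** *If the known-factor condition fails at $(I,J)$, then for generic $\mathbf A,\mathbf B$ the tensor (2.1) has infinitely many essentially different PDs with third factor $\mathbf C$.*

*Proof.* By the constant rank theorem, the fiber through a generic pair has dimension greater than $R$. Scalings account for only $R$ dimensions. ∎

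**Proposition 3.2.** *The known-factor condition holds if $\lceil R/I\rceil+\lceil R/J\rceil\le k_{\mathbf C}$.*

*Proof.* Take unit vectors $\mathbf a_r=\mathbf e_{i(r)}$ and $\mathbf b_r=\mathbf e_{j(r)}$, using each $i$ at most $\lceil R/I\rceil$ times and each $j$ at most $\lceil R/J\rceil$ times. Then

$$W=\bigoplus_{i,j}\mathbf e_i\circ\mathbf e_j\circ\operatorname{span}\{\mathbf c_r: i(r)=i\text{ or }j(r)=j\}.$$

Each of these sets of columns is independent, and each $r$ occurs in $I+J-1$ of them. ∎

We will also let some columns of $\mathbf C$ move. Fix $G\subseteq\{1,\dots,R\}$ and vectors $\mathbf v_r\notin\operatorname{span}(\mathbf c_r)$ for $r\in G$. Put

$$W_G=W+\operatorname{span}\{\mathbf a_r\circ\mathbf b_r\circ\mathbf v_r:r\in G\}.$$

Call $(\mathbf A,\mathbf B)$ *$G$-regular* if $\dim W_G=R(I+J-1)+\operatorname{card}(G)$.

Let $X=\operatorname{range}(\mathbf A\odot\mathbf C)$ and $Q=(\mathbb C^I\otimes\mathbb C^K)/X$. Let $F_r$ be the space of pairs $(\mathbf u,\beta)\in(\mathbb C^I/\mathbb C\mathbf a_r)\oplus\mathbb C$, with $\beta=0$ if $r\notin G$. Define

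$$f_r:F_r\to Q,\qquad f_r(\mathbf u,\beta)=\mathbf u\otimes\mathbf c_r+\beta\,\mathbf a_r\otimes\mathbf v_r \bmod X.$$

For $\mathbf y\in\mathbb C^R$, define $\Lambda_{\mathbf y}:\bigoplus_rF_r\to Q$ by $\Lambda_{\mathbf y}(x)=\sum_r\mathbf y(r)f_r(x_r)$. Let $\Lambda_{\mathbf B}:\bigoplus_r F_r\to Q\otimes\mathbb C^J$ collect these maps for the rows $\mathbf y$ of $\mathbf B$.

After reordering the modes, $W_G$ contains $X\otimes\mathbb C^J$, and the quotient is the range of $\Lambda_{\mathbf B}$. Hence $(\mathbf A,\mathbf B)$ is $G$-regular if and only if $\mathbf A\odot\mathbf C$ has full column rank and $\Lambda_{\mathbf B}$ is injective. Regularity is therefore preserved when rows are appended to $\mathbf B$ and, by symmetry, to $\mathbf A$.

**Lemma 3.3.** *Let $\mathbf B_1$ consist of the first $J_1$ rows of $\mathbf B$, and let $(\mathbf A,\mathbf B_1)$ be $G$-regular. If $X\subseteq\tilde X\subseteq\mathbb C^I\otimes\mathbb C^K$ and $P=\tilde X/X$ has dimension $q$, then*

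$$\sum_r\dim f_r^{-1}(P)\le J_1q,\tag{3.2}$$

$$\dim(W_G+\tilde X\otimes\mathbb C^J)\ge R(I+J-1)+\operatorname{card}(G)+(J-J_1)q.\tag{3.3}$$

*Proof.* The map $\Lambda_{\mathbf B_1}$ embeds $\Lambda_{\mathbf B}^{-1}(P\otimes\mathbb C^J)$ in $P\otimes\mathbb C^{J_1}$. This preimage therefore has dimension at most $J_1q$. It contains $\bigoplus_rf_r^{-1}(P)$, which gives (3.2). The range of $\Lambda_{\mathbf B}$ meets $P\otimes\mathbb C^J$ in dimension at most $J_1q$, which gives (3.3). ∎

Suppose that the known-factor condition holds at $(I_0,J_0)$. Then every subspace $U\subseteq\mathbb C^K$ satisfies

$$\begin{aligned}\operatorname{card}\{r:\mathbf c_r\in U\}&\le J_0\dim U,\\ \operatorname{card}\{r\ne p:\mathbf c_r\in U\}&\le J_0(\dim U-1)\quad\text{if }\mathbf c_p\in U.\end{aligned}\tag{3.4}$$

The first bound holds because $\mathbf B\odot\mathbf C$ has full column rank. For the second, take $\mathbf A$ generic with $I_0+1$ rows and apply (3.2) with $G=\emptyset$ and $\tilde X=X+\mathbf a_p\otimes U$. In particular, no column of $\mathbf C$ is zero and no two are proportional.

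## 4. New result for PD with a nearly known factor matrix

We show that one free direction per column of $\mathbf C$ costs $O(\sqrt R)$ rows. We use the following observation of Flanders [7].

**Lemma 4.1.** *If $L_0$ has maximal rank in a linear space of linear maps, then every map $L$ in the space sends $\ker L_0$ into $\operatorname{range}L_0$.*

*Proof.* Otherwise $L_0+\xi L$ has larger rank for small $\xi\neq0$. ∎

Step 1 below is a stationarity argument of the kind used for secant varieties [1, 18]. Step 2 uses the standard construction behind Harder–Narasimhan filtrations.

**Theorem 4.2.** *Let $\mathbf C$ satisfy the known-factor condition at $(I_0,J_0)$, and put $\ell=\lceil2\sqrt R\rceil$. For any fixed $G$ and $\{\mathbf v_r\}$, a generic pair $(\mathbf A,\mathbf B)$ with $I\ge I_0+\ell$ and $J\ge J_0+2\ell$ is $G$-regular.*

*Proof.* Adjoin the entries of the $\mathbf v_r$ to $\mathbb F$. Suppose that a generic pair with $I=I_0+\ell$ and $J=J_0+2\ell$ is not $G$-regular. Let $\mathbf A_i$ consist of the first $i$ rows of $\mathbf A$.

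A *configuration* is a tuple $\mathcal S=(P,L_1,\dots,L_R)$ of subspaces $P\subseteq Q$ and $L_r\subseteq F_r$ with $f_r(L_r)\subseteq P$. Put

$$q=\dim P,\qquad\tau=\sum_r\dim L_r,\qquad w(\mathcal S)=\tau-(J_0+\ell)q.$$

For configurations of $\mathbf A_i$ with $i\ge I_0$, inequality (3.2) with $G=\emptyset$ gives

$$\tau\le J_0q+R,\qquad\dim L_r\le q+1.\tag{4.1}$$

The second bound uses the case $P=0$ of (3.2), which says that $f_r$ is injective on the pairs with $\beta=0$.

*Step 1: $\mathbf A$ has a configuration of positive weight $w$.* Let $n_j$ be the dimension of the common kernel of $\Lambda_{\mathbf y}$ for $j$ generic rows $\mathbf y$. We have $n_{J_0+2\ell}>0$. Also $n_j\le R$ for $j\ge J_0$, because a kernel element is determined by its coordinates $\beta$.

The differences $\Delta_j=n_j-n_{j+1}$ are nonnegative and nonincreasing, since $\Delta_j$ is the generic rank of $\Lambda_{\mathbf y}$ on the $j$th kernel. As $\ell(\ell+1)/2>R$, there is a $j$ with

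$$\Delta_j=\Delta_{j+1},\qquad J_0+\ell\le j+2\le J_0+2\ell.$$

Take generic rows $\mathbf y_1,\dots,\mathbf y_{j+2}$. Let $N_a$ be the common kernel when row $a$ is omitted, and $N_{ab}$ the common kernel when rows $a\neq b$ are omitted. Put $P_b=\Lambda_{\mathbf y_b}(N_b)$. Since $\Delta_j=\Delta_{j+1}$, we also have $P_b=\Lambda_{\mathbf y_b}(N_{ab})$.

Lemma 4.1, applied on $N_{ab}$, gives $\Lambda_{\mathbf y}(N_a)\subseteq P_b$ for every $\mathbf y$. Taking $\mathbf y=\mathbf y_a$ shows that all $P_a$ equal one space $P$. Taking unit vectors shows that $N_a\subseteq\bigoplus_rL_r$, where $L_r=f_r^{-1}(P)$. The $j+2$ rows therefore map $\bigoplus_rL_r$ onto $P\otimes\mathbb C^{j+2}$, with a kernel of dimension $n_{j+2}$. Hence $\tau=(j+2)q+n_{j+2}>(J_0+\ell)q$.

*Step 2: a configuration that extends to every new row.* We have $w(\mathcal S+\mathcal S')+w(\mathcal S\cap\mathcal S')=w(\mathcal S)+w(\mathcal S')$. So $\mathbf A_i$ has a unique smallest configuration $\mathcal S_i$ of maximal weight. It is invariant under the automorphisms of $\mathbb C$ over $\mathbb F(\mathbf A_i)$, and hence is defined over that field. Write $w_i$ and $q_i$ for its values of $w$ and $q$. By (4.1), $0\le w_i\le R-\ell q_i$.

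Deleting row $i+1$ induces maps $\pi$ on $Q$ and on the $F_r$, which commute with the $f_r$. The configuration $\mathcal S'=\mathcal S_{i+1}\cap\pi^{-1}(\mathcal S_i)$ satisfies

$$w_{i+1}-w(\mathcal S')=w(\mathcal S_i+\pi\mathcal S_{i+1})-w_i\le0.$$

By minimality, $\mathcal S'=\mathcal S_{i+1}$, that is, $\pi\mathcal S_{i+1}\subseteq\mathcal S_i$.

The kernel of $\pi$ on $Q$ is a copy of $\mathbb C^K$. Its kernel on $F_r$ is a line, which $f_r$ maps onto $\mathbb C\mathbf c_r$ in that copy. Let $u_i$ be the value of $q$ for $\mathcal S_{i+1}\cap\ker\pi$. By (3.4), this configuration has weight at most $-\ell u_i$. Thus

$$w_{i+1}\le w_i-\ell u_i,\qquad q_{i+1}\le q_i+u_i.$$

By Step 1, all $w_i$ with $I_0\le i\le I_0+\ell$ are positive. Among the $\ell$ steps from $i$ to $i+1$, at most $R/\ell$ have $w_i-w_{i+1}\ge\ell$. At most $q_{I_0}+\sum_iu_i\le2R/\ell$ have $q_{i+1}<q_i$. Since $3R/\ell<\ell$, some step has neither property.

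At that step $u_i=0$ and $q_{i+1}=q_i=:q$. The map $\pi$ is injective on $\mathcal S_{i+1}$, and it is bijective on the $r$th subspace for all but at most $\ell-1$ indices $r$. Let $S$ be the set of indices where it is bijective, and write $\mathcal S_i=(P,L_1,\dots,L_R)$. For $r\notin S$, the $r$th subspace of $\mathcal S_{i+1}$ has dimension at most $q$, by (4.1). So $w_{i+1}>0$ yields

$$\sum_{r\in S}\dim L_r>(J_0+\ell)q-(\ell-1)q=(J_0+1)q.\tag{4.2}$$

Let $\tilde X\subseteq\mathbb C^i\otimes\mathbb C^K$ be the preimage of $P$, and let $\mathbf a_r$ now denote the columns of $\mathbf A_i$. Call $\mathbf x\in\mathbb C^R$ *admissible* if some linear map $\mu:\tilde X\to\mathbb C^K$ satisfies

$$\begin{aligned}\mu(\mathbf a_r\otimes\mathbf c_r)&=\mathbf x(r)\mathbf c_r&&\text{for all }r,\\ \mu(\mathbf u\otimes\mathbf c_r+\beta\,\mathbf a_r\otimes\mathbf v_r)&\in\beta\,\mathbf x(r)\mathbf v_r+\mathbb C\mathbf c_r&&\text{for }r\in S,\ (\mathbf u,\beta)\in L_r.\end{aligned}$$

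The admissible vectors form a subspace defined over $\mathbb F(\mathbf A_i)$. Row $i+1$ of $\mathbf A$ is admissible, because the corresponding preimage for $\mathcal S_{i+1}$ is the graph of such a map. This row is generic over $\mathbb F(\mathbf A_i)$, so every vector is admissible.

Append the $R$ unit vectors to $\mathbf A_i$ as rows, and take the joint graph of their maps $\mu$. By (4.2), we obtain a matrix of full column rank that has a configuration with $\tau>(J_0+1)q$.

*Step 3: no such configuration exists.* After a change of basis, the columns of this matrix are $\mathbf e_1,\dots,\mathbf e_R$. The spaces $Q,F_r$ and the maps $f_r$ then split as a direct sum over the rows.

- A row $p>R$ contributes $\mathbb C^K$, with one line mapping onto $\mathbb C\mathbf c_r$ for each $r$.
- A row $p\le R$ contributes $\mathbb C^K/\mathbb C\mathbf c_p$, with lines mapping onto the classes of $\mathbb C\mathbf c_r$ for $r\ne p$, and of $\mathbb C\mathbf v_p$ if $p\in G$.

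By (3.4), every configuration of a single summand has $\tau\le(J_0+1)q$. Intersecting with partial sums filters an arbitrary configuration by configurations of single summands. Since $\tau$ and $q$ are additive, the same bound holds in general. This contradicts Step 2. ∎

## 5. Hadamard products of subspaces

The support of a subspace is the set of coordinates on which it does not vanish identically. The support has a finest partition into *blocks* such that the subspace is the direct sum of its restrictions to the blocks. The following is a linear form of Kneser's theorem.

**Theorem 5.1** (see [14, Theorem 3.3] and [12, Theorem 6]). *If $U,V\subseteq\mathbb C^m$ have full support and $U*V$ has only one block, then $\dim(U*V)\ge\dim U+\dim V-1$.*

The next lemma adapts the argument of Petridis [15]; see [11] for other linear versions.

**Lemma 5.2.** *Let $\mathfrak d\subseteq\mathbb C^m$ have full support, and let $\dim(V*\mathfrak d)\le\dim V+e$. For every $j\ge1$ there is a subspace $U\subseteq V$ with*

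$$\dim V-\dim U\le je,\qquad\dim(U*\mathfrak d^j)\le\dim U+2je.$$

*Proof.* Put $\kappa=1+1/j$, and choose $U\subseteq V$ to minimize $\dim(U*\mathfrak d)-\kappa\dim U$. Let $g_i=\dim(U*\mathfrak d^i)-\dim U\geq 0$. Comparison with $V$ gives $g_1+(\dim V-\dim U)/j\le e$. This proves the first bound and shows that $g_1\le e$.

Choose a basis $\mathbf p_1,\mathbf p_2,\dots$ of $\mathfrak d^i$ in which $\mathbf p_1$ has no zero entry. Let $\Pi_l$ be the span of its first $l$ vectors. For $l\ge2$ put $U_l=\{\mathbf u\in U:\mathbf u*\mathbf p_l\in U*\Pi_{l-1}\}$. Since $U_l*\mathfrak d*\mathbf p_l\subseteq U*\mathfrak d*\Pi_{l-1}$, minimality gives

$$\begin{aligned}\dim(U*\mathfrak d*\Pi_l)-\dim(U*\mathfrak d*\Pi_{l-1})&\le\dim(U*\mathfrak d)-\dim(U_l*\mathfrak d)\\&\le\kappa(\dim U-\dim U_l)\\&=\kappa\big(\dim(U*\Pi_l)-\dim(U*\Pi_{l-1})\big).\end{aligned}$$

Summing over $l\ge2$ yields $g_{i+1}\le g_1+\kappa g_i$. Hence $g_j\le j(\kappa^j-1)g_1\le2je$. ∎

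For a projective algebraic set $\Gamma$, let $H_j(\Gamma)=\dim\operatorname{span}\{\mathbf z^{\otimes j}:[\mathbf z]\in\Gamma\}$ be its Hilbert function. Linear projection onto a projective space of dimension $\gamma=\dim\Gamma$ shows that

$$H_j(\Gamma)\ge\binom{\gamma+j}{j}.\tag{5.1}$$

**Lemma 5.3.** *Let $\mathbf D$ have at most $K$ rows, row space $\mathfrak d$, and nonzero columns $\mathbf d_r$ indexed by a disjoint union $E_0\cup E_1$. Assume that the columns indexed by $E_0$ have entries in $\mathbb F$. Let $\pi_0,\pi_1$ be the coordinate projections. Suppose that a subspace $V$ and an integer $e\ge1$ satisfy*

$$\dim(V*\mathfrak d)-\dim\pi_0V\le e,\qquad\operatorname{card}(E_1)-\dim\pi_1V\le e.\tag{5.2}$$

*(i) For each $j\ge2$ there are a set $S_j\subseteq E_1$ of at most $6je$ indices and finitely many nonempty algebraic sets $\Gamma_{j,p}$, defined over $\mathbb F([\mathbf d_s]:s\in S_j)$, that cover the points $[\mathbf d_s]$ with $s\in E_1\setminus S_j$ and satisfy*

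$$\sum_p\big(H_j(\Gamma_{j,p})-1\big)\le2je.$$

*(ii) There is an extension $\mathbb F'$ of $\mathbb F$, of transcendence degree at most $24eK+144e^{3/2}$, over which each $[\mathbf d_s]$ has transcendence degree at most $5$.*

*Proof.* (i) Take $U$ from Lemma 5.2. For each block $\Omega_p$ of $U*\mathfrak d^j$, put

$$M_p=\operatorname{span}\{\mathbf d_r^{\otimes j}:r\in\Omega_p\},\qquad\Gamma_{j,p}=\{[\mathbf z]:\mathbf z^{\otimes j}\in M_p\}.$$

Then $H_j(\Gamma_{j,p})=\dim M_p$, which is the dimension of the restriction of $\mathfrak d^j$ to $\Omega_p$. Applying Theorem 5.1 on each block gives

$$\sum_p(\dim M_p-1)\le\dim(U*\mathfrak d^j)-\dim U\le2je.$$

Choose a basis of each $M_p$ among its generators, including an index from $E_0$ whenever the block contains one. Let $S_j$ consist of the chosen indices in $E_1$, together with the indices in $E_1$ outside the support of $U$. The covering and definability assertions follow.

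The number of blocks contained in $E_1$ is at most

$$\dim\big((U*\mathfrak d^j)\cap\ker\pi_0\big)\le2je+\dim U-\dim\pi_0U\le2je+e.$$

At most $e+je$ indices of $E_1$ lie outside the support of $U$. Hence $\operatorname{card}(S_j)\le2je+(2je+e)+(e+je)\le6je$.

(ii) Adjoining the points indexed by $S_4$ costs transcendence degree at most $24eK$. By (5.1), the sets $\Gamma_{4,p}$ have dimension at most $(24(8e+1))^{1/4}\le4e^{1/4}$.

Next take $j=\lceil5e^{1/4}\rceil\le6e^{1/4}$. Adjoining the points indexed by $S_j$ costs at most $36e^{5/4}\cdot4e^{1/4}$. Since $\binom{j+6}{6}>2je+1$, the sets $\Gamma_{j,p}$ have dimension at most $5$. ∎

## 6. New uniqueness results for overall CPD

### 6.1. New uniqueness condition for CPD

**Theorem 6.1.** *Let $\mathbf C\in\mathbb C^{K\times R}$ satisfy the known-factor condition (3.1) at $(I_0,J_0)$. Put*

$$\sigma=\sigma(\mathbf C)=\big\lceil1000\,(r_{\mathbf C}+\sqrt R)\big\rceil.$$

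*If $I\ge I_0+\sigma$ and $J\ge J_0+\sigma$, then for generic $\mathbf A\in\mathbb C^{I\times R}$ and $\mathbf B\in\mathbb C^{J\times R}$ the tensor (2.1) has rank $R$ and its CPD is unique.*

*Proof.* In a CPD, the Khatri–Rao product of any two factors has full column rank, since otherwise a term could be eliminated. In particular, the third factor of any CPD of $\mathcal X$ has its columns in $\operatorname{range}(\mathbf C)$. We may therefore assume that $K=r_{\mathbf C}\le R$.

Call an irreducible projective curve of degree $d$ *heavy* if it contains more than $d^2$ of the points $[\mathbf c_r]$. Two distinct irreducible curves of degree $d$ share at most $d^2$ points, so there are finitely many heavy curves. Enlarge $\mathbb F$ so that the tangent lines of the heavy curves at their smooth points $[\mathbf c_r]$ are defined over $\mathbb F$.

*Step 1: a second decomposition.* Let $(\mathbf A,\mathbf B)$ be generic over $\mathbb F$. Suppose that $\mathcal X$ has a CPD with factors $\mathbf A',\mathbf B',\mathbf C'$ and $R'\le R$ terms that is not a rearrangement of (2.1). Scale each column of $\mathbf C'$ so that its first nonzero entry is $1$. Let $h$ be the transcendence degree of $\mathbf C'$ over $\mathbb F$.

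Put

$$\tilde{\mathbf A}=[\mathbf A,-\mathbf A'],\qquad\tilde{\mathbf B}=[\mathbf B,\mathbf B'],\qquad\tilde{\mathbf C}=[\mathbf C,\mathbf C'],$$

with row spaces $\mathfrak a,\mathfrak b,\mathfrak c$. Index the first $R$ columns by $E_0$ and the others by $E_1$, with projections $\pi_0,\pi_1$. For $s\in E_1$, write $\mathbf b_s,\mathbf c_s$ for the columns of $\mathbf B',\mathbf C'$. For $\boldsymbol\lambda\in\mathbb C^K$, write $\tilde{\boldsymbol\lambda}=\tilde{\mathbf C}^T\boldsymbol\lambda\in\mathfrak c$. Equality of the two decompositions means that

$$\mathfrak a\subseteq V:=(\mathfrak b*\mathfrak c)^\perp=\ker(\tilde{\mathbf B}\odot\tilde{\mathbf C}).$$

Replace the rows of $\tilde{\mathbf A}$ by vectors that are jointly generic in $V$ over $\mathbb F(\tilde{\mathbf B},\tilde{\mathbf C})$. A polynomial over this field that was nonzero at the old rows is nonzero at the new ones. So $(\mathbf A,\mathbf B)$ remains generic over $\mathbb F$, the matrix $\mathbf A'\odot\mathbf C'$ keeps full column rank, and the two decompositions remain different.

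Define

$$\dim(\mathfrak a*\mathfrak c)=R+e_A,\qquad\dim(\mathfrak b*\mathfrak c)=R+e_B,\qquad e=e_A+e_B+R-R'.$$

Then $e_A,e_B\ge0$, $e\le2R$, and $\dim V=R'-e_B$. Both $\pi_0$ and $\pi_1$ are injective on $V$, because $\mathbf B'\odot\mathbf C'$ and $\mathbf B\odot\mathbf C$ have full column rank. We will show that $e=0$.

*Step 2: differentiation.* Any assignment of complex values to the entries of $(\partial\mathbf A,\partial\mathbf B)$ extends to an $\mathbb F$-derivation $\partial$ from $\mathbb F(\tilde{\mathbf A},\tilde{\mathbf B},\tilde{\mathbf C})$ to $\mathbb C$. The possible values of $\partial\mathbf C'$ form a space of dimension $h$.

Differentiating the equality of the two decompositions gives $W\subseteq W'+W''$. Here $W'$ is the analogue of $W$ for the second decomposition, and $W''$, which comes from $\partial\mathbf C'$, has dimension at most $h$. Let $\tilde X=\operatorname{range}(\tilde{\mathbf A}\odot\tilde{\mathbf C})$. Since $\tilde X\otimes\mathbb C^J\subseteq W+W'$,

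$$\dim(W+\tilde X\otimes\mathbb C^J)\le R'(I+J-1)+h.\tag{6.1}$$

By (3.3) with $G=\emptyset$, this gives $\sigma(e_A+R-R')\le h$. The same holds with $e_B$, so

$$\sigma e\le2h.\tag{6.2}$$

*Step 3: $e$ is small.* Let $\mathfrak a_i$ be the span of the first $i$ rows of $\tilde{\mathbf A}$. For $I_0\le i\le I$, the dimension of $\mathfrak a_i*\mathfrak c$ lies between $R$ and $R+e_A$. Choose a step from $i$ to $i+1$ at which it increases by $t\le e/\sigma$.

For $\mathbf w\in V$, consider the map $\boldsymbol\lambda\mapsto\mathbf w*\tilde{\boldsymbol\lambda}$ modulo $\mathfrak a_i*\mathfrak c$. Row $i+1$ is generic in $V$, so it gives the maximal rank, which is $t$. Write the kernel of its map as $N^\perp$, where $N\subseteq\mathbb C^K$ has dimension $t$. Let $\mathbf D$ be obtained by reducing the columns of $\tilde{\mathbf C}$ modulo $N$, and let $\mathfrak d$ be its row space. Lemma 4.1 gives

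$$V*\mathfrak d\subseteq\mathfrak a_{i+1}*\mathfrak c\subseteq\mathfrak a*\mathfrak c.\tag{6.3}$$

Suppose that $e\ge1$. For the next estimate only, delete the indices of the zero columns of $\mathbf D$, and let $\nu_0$ of them belong to $E_0$. The space $V*\mathfrak d$ vanishes at these indices, while $\pi_0(\mathfrak a*\mathfrak c)=\mathbb C^R$. Hence $\dim(V*\mathfrak d)\le R+e_A-\nu_0$. After the deletion, $\dim\pi_0V\ge R'-e_B-\nu_0$, and $\pi_1V$ has codimension at most $e_B$. Thus (5.2) holds, and Lemma 5.3 applies over $\mathbb F(N)$.

The subspace $N$ has transcendence degree at most $tK$. Given $N$ and the projective image of $\mathbf c_s$ modulo $N$ (or the fact that $\mathbf c_s\in N$), the point $[\mathbf c_s]$ has transcendence degree at most $t$. Lemma 5.3(ii) therefore yields

$$h\le tK+tR+24eK+144e^{3/2}+5R\le e(24K+204\sqrt R)+5R\le\frac{\sigma e}{4}+5R.$$

Together with (6.2), this gives

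$$e\le20R/\sigma\le\sqrt R/50.\tag{6.4}$$

This bound is trivial if $e=0$. In all cases it forces $t=0$, so (6.3) becomes

$$V*\mathfrak c=\mathfrak a*\mathfrak c,\qquad\dim(V*\mathfrak c)=\dim V+e.\tag{6.5}$$

The space $V'=(\mathfrak a*\mathfrak c)^\perp$ contains $\mathfrak b$, and (6.5) gives $V'*\mathfrak c\subseteq V^\perp=\mathfrak b*\mathfrak c$. So (6.5) also holds for $V'$ and $\mathfrak b$. We no longer use that the rows are generic in $V$, and the first two modes now play symmetric roles.

Choose $T\subseteq E_1$ and a basis $\{\mathbf w_s\}_{s\in T}$ of $V$ whose restrictions to $T$ are the unit vectors. Choose $\boldsymbol\lambda_0$ such that $\tilde{\boldsymbol\lambda}_0$ has no zero entry. Let $Z$ consist of the vectors in $V*\mathfrak c$ that vanish on $T$. Then

$$V*\mathfrak c=(V*\tilde{\boldsymbol\lambda}_0)\oplus Z,\qquad\dim Z=e,\qquad\mathbf w_s*\tilde{\boldsymbol\lambda}\in Z\ \text{ for }\boldsymbol\lambda\in\mathbf c_s^\perp.\tag{6.6}$$

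In Steps 4 and 5 we assume that $e\ge1$ and derive a contradiction.

*Step 4: a curve of low degree.* Apply Lemma 5.3 to $\tilde{\mathbf C}$ and $V$ with $j=4e$. Since $2je+1<\binom{j+2}{2}$, every $\Gamma_{j,p}$ has dimension at most one.

Suppose that the curve components of $\Gamma_{j,p}$ have total degree $d_p\geq1$. A general linear map to the plane sends their union to a reduced plane curve of the same degree. The bound on $H_j$ forces $d_p\le j$, and then

$$H_j(\Gamma_{j,p})-1\ge jd_p-\tfrac12(d_p-1)(d_p-2)\ge jd_p/2.$$

Hence the union $\Gamma$ of all these curve components, which may be empty, has degree at most $4e=j$.

Let $m_0$ and $m_1$ count the indices in $E_0$ and $E_1$ whose columns of $\tilde{\mathbf C}$ lie on $\Gamma$. A curve of degree at most $j$ is the common zero set of forms of degree $j$. So some $\mathbf p\in\mathfrak c^j$ vanishes at exactly these indices. Take $U\subseteq V$ from Lemma 5.2. The space $\pi_0U$ has codimension at most $e+je$, and the kernel of $\pi_1$ on $U*\mathfrak c^j$ has dimension at most $2je$. Therefore

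$$R-m_0-e-je\le\dim(U*\mathbf p)\le R'-m_1+2je,$$

and so $m_1\le m_0+13e^2$.

Let $\nu$ count the indices $r\in E_0$ for which $[\mathbf c_r]$ lies on $\Gamma$ and equals some $[\mathbf c_s]$ with $s\in E_1$. The points $[\mathbf c_r]$ are distinct, so at least $\nu$ of the $m_1$ indices give points defined over $\mathbb F$.

Pass to the field $\mathbb F'$ of Lemma 5.3(ii), and adjoin the at most $24e^2$ points indexed by $S_j$, at a cost of at most $5$ each. Each remaining point costs at most $1$ if it lies on $\Gamma$. Otherwise it is isolated in some $\Gamma_{j,p}$ and costs nothing. Consequently,

$$h\le24eK+144e^{3/2}+120e^2+m_1-\nu\le24eK+277e^2+m_0-\nu.\tag{6.7}$$

*Step 5: tangent vectors to the curve.* For $\mathbf z\in\mathbb C^K$, consider the following equations for a linear functional $\varphi$ on $Z$:

$$(\boldsymbol\lambda_2^T\mathbf z)\,\varphi(\mathbf w_s*\tilde{\boldsymbol\lambda}_1)=(\boldsymbol\lambda_1^T\mathbf z)\,\varphi(\mathbf w_s*\tilde{\boldsymbol\lambda}_2),\qquad s\in T,\quad\boldsymbol\lambda_1,\boldsymbol\lambda_2\in\mathbf c_s^\perp.\tag{6.8}$$

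The coefficient matrix has $e$ columns and is linear in $\mathbf z$. On each component of $\Gamma$, choose a largest minor that does not vanish identically. Its degree is at most $e$.

Start with the $m_0-\nu$ points $[\mathbf c_r]$, $r\in E_0$, that lie on $\Gamma$ and differ from all $[\mathbf c_s]$, $s\in E_1$. Discard the following:

- singular points of $\Gamma$, at most $\binom{4e}{2}\le8e^2$ in number;
- points on components that are not heavy, at most $(4e)^2$ in number;
- zeros of the chosen minors on their components, at most $4e^2$ in number by Bézout's theorem.

Let $G$ index the remaining points. By (6.7) and (6.4),

$$h-\operatorname{card}(G)\le24eK+305e^2\le e(24K+7\sqrt R).\tag{6.9}$$

For $r\in G$, choose $\mathbf v_r$ over $\mathbb F$ such that $\mathbf c_r$ and $\mathbf v_r$ span the tangent line of $\Gamma$. Parametrize $\Gamma$ locally by $[\mathbf z(\xi)]$, with $\mathbf z(0)=\mathbf c_r$ and $\dot{\mathbf z}(0)=\mathbf v_r$. Evaluation at coordinate $r$ solves (6.8) at $\xi=0$. The rank of (6.8) is locally constant along the curve, so this solution extends to a holomorphic family of solutions $\varphi_\xi$.

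For small $\xi$, the vector $\mathbf z(\xi)$ is not proportional to any $\mathbf c_s$, $s\in T$. So (6.8) determines a unique functional $\alpha_\xi$ on $V$, holomorphic in $\xi$, with

$$\varphi_\xi(\mathbf w_s*\tilde{\boldsymbol\lambda})=\alpha_\xi(\mathbf w_s)\,\boldsymbol\lambda^T\mathbf z(\xi)\qquad(s\in T,\ \boldsymbol\lambda\in\mathbf c_s^\perp).$$

By (6.6), we can extend $\varphi_\xi$ to $V*\mathfrak c$ so that this identity also holds for $\boldsymbol\lambda_0$. It then holds for all $\boldsymbol\lambda$ and all vectors of $V$.

Let $\mathbf a(\xi)\in\mathbb C^I$ collect the values of $\alpha_\xi$ on the rows of $\tilde{\mathbf A}$. Then $\mathbf a(\xi)\otimes\mathbf z(\xi)$ is obtained by applying one linear functional to the rows of $\tilde{\mathbf A}\odot\tilde{\mathbf C}$, so it lies in $\tilde X$. Also $\mathbf a(0)=\mathbf a_r$. Differentiation gives

$$\dot{\mathbf a}(0)\otimes\mathbf c_r+\mathbf a_r\otimes\mathbf v_r\in\tilde X.$$

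Tensoring with $\mathbf b_r$ shows that $W_G\subseteq W+\tilde X\otimes\mathbb C^J$.

The $\mathbf v_r$ are defined over $\mathbb F$, so Theorem 4.2 applies to $\mathbf A$ and the first $J_0+2\ell$ rows of $\mathbf B$. Combining (3.3), (6.1), and (6.9), we obtain

$$(\sigma-2\ell)(e_A+R-R')\le e(24K+7\sqrt R).$$

By symmetry, the same holds with $e_B$. Adding the two inequalities and dividing by $e$ gives $\sigma-2\ell\le48K+14\sqrt R$. Since $2\ell\le6\sqrt R$, this contradicts the definition of $\sigma$.

*Step 6: conclusion.* We have shown that $e=0$. Thus $R'=R$, $T=E_1$, and $Z=0$. By (6.6), the vector $\mathbf w_s$ is supported on $s$ and on indices $r\in E_0$ with $[\mathbf c_r]=[\mathbf c_s]$. There is at most one such $r$. Since $\mathbf w_s\in\ker(\tilde{\mathbf B}\odot\tilde{\mathbf C})$, each $\mathbf b_s\otimes\mathbf c_s$ is proportional to some $\mathbf b_r\otimes\mathbf c_r$. Both families are linearly independent, so the rank-1 terms of the two decompositions coincide up to order. This contradicts Step 1. ∎

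Together with Proposition 3.1, the theorem gives a two-sided test. If the known-factor condition fails at $(I,J)$, then generic uniqueness fails there. If it holds at $(I-\sigma,J-\sigma)$, then generic uniqueness holds at $(I,J)$. Each condition is decided, with probability one, by the rank of the Jacobian at a random pair $(\mathbf A,\mathbf B)$. No k-rank has to be computed.

**Corollary 6.2.** *Suppose that $\mathbf C$ satisfies the known-factor condition at some $(n,n)$, and let $n_{\rm known}$ be the least such $n$. Let $n_{\rm CPD}$ be the least $n$ for which (2.1), with generic $\mathbf A,\mathbf B\in\mathbb C^{n\times R}$, is a unique CPD. Then*

$$n_{\rm known}\le n_{\rm CPD}\le n_{\rm known}+\sigma(\mathbf C).$$

*Along any sequence of such matrices with $r_{\mathbf C}=o(\sqrt R)$, we have $n_{\rm CPD}/n_{\rm known}\to1$.*

*Proof.* The inequalities follow from Proposition 3.1 and Theorem 6.1. Full column rank of $\mathbf A\odot\mathbf C$ requires $n_{\rm known}\ge R/r_{\mathbf C}$, which gives the limit. ∎

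### 6.2. New Kruskal-type uniqueness condition

**Theorem 6.3.** *Let $2\le k\le k_{\mathbf C}$ and $\sigma=\lceil1000(k+\sqrt R)\rceil$. If $I,J>\sigma$ and*

$$\left\lceil\frac R{I-\sigma}\right\rceil+\left\lceil\frac R{J-\sigma}\right\rceil\le k,\tag{6.10}$$

*then for generic $\mathbf A,\mathbf B$ the tensor (2.1) has rank $R$ and its CPD is unique. For $I=J=n$, it suffices that*

$$R\le\big(1-2000\sqrt{k/n}\big)\lfloor k/2\rfloor\,n.\tag{6.11}$$

*Proof.* A generic compression of the third mode to dimension $k$ turns $\mathbf C$ into a matrix of rank and k-rank $k$. Proposition 3.2 and Theorem 6.1 apply to the compressed tensor. Hence every PD of $\mathcal X$ with at most $R$ terms has first two factors $\mathbf A,\mathbf B$, up to scaling and a common permutation. Moreover, $\mathbf A\odot\mathbf B$ has full column rank, which determines the third factor.

Under (6.11) we have $k\le n$ and $R\le kn/2$. So $\sigma\le2000\sqrt{kn}$, and (6.10) follows. ∎

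With $k$ a small fixed fraction of $n$, condition (6.11) reaches $R$ of order $n^2$ for every $\mathbf C$ of k-rank $k$. If $\mathbf C$ has $k$ rows, the deterministic conditions of subsection 2.1 reach only $R=O(n)$. The inequality $\lceil R/I\rceil+\lceil R/J\rceil\le k$ appears in [16] for Vandermonde-constrained decompositions. In Theorem 6.3, $\mathbf C$ need not be Vandermonde, and the competing decompositions are unconstrained.

### 6.3. Partial Hermitian symmetry and columnwise orthonormal factor matrix

We use the two reductions from [17, section 5].

**Corollary 6.4.** *Suppose that the matrix $\mathbf D$ specified below satisfies the known-factor condition at $(I_0,I_0)$, and let $I\ge I_0+\sigma(\mathbf D)$. Then the following hold for almost all $\mathbf A\in\mathbb C^{I\times R}$.*

*(i) If $\mathbf D=[\mathbf C^T,\mathbf C^H]^T$, then $\sum_r\mathbf a_r\circ\mathbf a_r^*\circ\mathbf c_r$ has no other PD of this form with at most $R$ terms.*

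*(ii) If $\mathbf D=\mathbf B\odot\mathbf B^*$ and $\mathbf C^H\mathbf C=\mathbf I_R$, then every PD of (2.1) with at most $R$ terms and a columnwise orthonormal third factor has first two factors $\mathbf A,\mathbf B$, up to scaling and a common permutation. If $\mathbf A\odot\mathbf B$ has full column rank, the whole constrained decomposition is unique.*

*Proof.* A nonzero polynomial in two matrix arguments is nonzero at $(\mathbf A,\mathbf A^*)$ for almost all $\mathbf A$. By Theorem 6.1, the tensor $\mathcal Z=\sum_r\mathbf a_r\circ\mathbf a_r^*\circ\mathbf d_r$ then has rank $R$ and a unique CPD.

In (i), $\mathcal Z$ is obtained from the given tensor by appending the conjugate transposes of its frontal slices. In (ii), it is a rearrangement of $\mathbf X\mathbf X^H$, where $\mathbf X=(\mathbf A\odot\mathbf B)\mathbf C^T$. In both cases, a competing constrained PD induces a PD of $\mathcal Z$ with the same number of terms, and the assertions follow. ∎

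## 7. Examples

In both examples $\mathbf c_r=[1,z_r,\dots,z_r^{k-1}]^T$ with distinct generators $z_r$ and $2\le k\le R$. With $\mathbf Z=\operatorname{diag}(z_1,\dots,z_R)$, the slices of $\mathcal X$ are $\mathbf A\mathbf Z^l\mathbf B^T$ for $0\le l<k$.

*Case 1: condition (6.10) is sharp up to the shift $\sigma$.* This is a standard construction from partial realization theory. Suppose that $\lceil R/I\rceil+\lceil R/J\rceil>k$, and put $a=\lceil R/I\rceil-1$ and $b=\lceil R/J\rceil-1$.

For generic $\mathbf A$, the stack of the matrices $\mathbf A\mathbf Z^i$ with $0\le i<a$ has full row rank even without its first column. To see this, assign each unit vector to $a$ of the other columns of $\mathbf A$. The same holds for $\mathbf B$. So there are vectors with $\mathbf u(1)=\mathbf v(1)=1$ and

$$\mathbf A\mathbf Z^i\mathbf u=\mathbf 0\quad(i<a),\qquad\mathbf B\mathbf Z^j\mathbf v=\mathbf 0\quad(j<b).$$

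Replace $\mathbf Z$ by $\mathbf Z+\xi\mathbf u\mathbf v^T$. Every new term in a slice begins with some $\mathbf A\mathbf Z^i\mathbf u$ and ends with some $\mathbf v^T\mathbf Z^j\mathbf B^T$, where $i+j\le k-2<a+b$. So the slices do not change. For small $\xi$ the new matrix is diagonalizable, and its eigenvalue near $z_1$ is $z_1+\xi+O(\xi^2)$. This gives infinitely many PDs with $R$ terms. For $I=J=n$, it happens as soon as $R>\lfloor k/2\rfloor n$.

*Case 2: the term $\sqrt R$ in Theorem 6.1 is necessary.* Let $k=3$, $R\ge4$, $x=\lfloor\sqrt R\rfloor$, and $I=J=R-x$. By Case 1, $n_{\rm CPD}\ge R$. We show that $n_{\rm known}\le R-x$.

Let $\mathbf A,\mathbf B$ be generic, and let the columns of $\mathbf P,\mathbf Q\in\mathbb C^{R\times x}$ span their kernels. By the first slice, a kernel vector of the Jacobian has the form $\dot{\mathbf A}=\mathbf A\mathbf M$, $\dot{\mathbf B}^T=-\mathbf M\mathbf B^T$. Put $\mathbf E=\mathbf M\mathbf Z-\mathbf Z\mathbf M$. The second slice gives $\mathbf E=\mathbf P\boldsymbol\Phi+\boldsymbol\Psi\mathbf Q^T$, and the third then gives

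$$(\mathbf A\mathbf Z\mathbf P)\boldsymbol\Phi\mathbf B^T+\mathbf A\boldsymbol\Psi(\mathbf B\mathbf Z\mathbf Q)^T=\mathbf 0.$$

Since $2I\ge R$, the matrices $\mathbf A\mathbf Z\mathbf P$ and $\mathbf B\mathbf Z\mathbf Q$ have full column rank. Hence $\boldsymbol\Phi\mathbf B^T=\mathbf F\mathbf Q^T\mathbf Z\mathbf B^T$ and $\mathbf A\boldsymbol\Psi=-\mathbf A\mathbf Z\mathbf P\mathbf F$ for some $\mathbf F$.

Subtracting $\mathbf P\mathbf F\mathbf Q^T$ from $\mathbf M$ leaves the kernel vector unchanged and makes $\mathbf E=\mathbf P\mathbf F'\mathbf Q^T$ for some $x\times x$ matrix $\mathbf F'$. The diagonal of $\mathbf E$ is zero. As $\mathbf P,\mathbf Q$ are generic and $R\ge x^2$, this forces $\mathbf F'=\mathbf 0$. Thus $\mathbf M$ is diagonal, and (3.1) holds. We conclude that $n_{\rm CPD}-n_{\rm known}\ge\lfloor\sqrt R\rfloor$ although $r_{\mathbf C}=3$.

## 8. Conclusion

For an arbitrary third factor matrix and two generic ones, local uniqueness with the third factor known implies overall CPD uniqueness after adding $O(r_{\mathbf C}+\sqrt R)$ rows to the generic factors. This determines the uniqueness threshold asymptotically whenever $r_{\mathbf C}=o(\sqrt R)$ and $I=J$. It also gives a Kruskal-type condition at quadratic rank, together with versions for two constrained decompositions.

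The term $\sqrt R$ is necessary. We do not know whether the term $r_{\mathbf C}$ can be removed, and the argument does not cover the symmetric case $\mathbf B=\mathbf A$.
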